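# Simultaneous confidence bands for comparing rough variance functions at almost all sample sizes in short intervals

Claude

*Autonomous unpublished manuscript*

**Abstract** The simultaneous confidence band (SCB) of Zhong and Yang for the ratio of two variance functions is studied when these functions are only Hölder continuous of order $\beta$. Its coverage then depends on the two sample sizes as integers. The means are assumed smooth, the errors have twelve moments, and the bandwidth is $n^{-t+o(1)}$ with $0<t<1/2$. The target is the kernel-smoothed ratio, which is the ratio itself under proportionality. For sample sizes in an interval of length of order $N^\lambda$ starting at $N$, an explicit critical exponent $\beta^*(t,\lambda)$ with three regimes is obtained. Above it, the SCB is asymptotically correct for almost all sizes in the interval. Below it, one fixed variance function drives the coverage to zero for almost all pairs of sizes along $N=2^k$. Below it also, for Gaussian errors and randomly drawn sizes, no test of proportionality attains the resolution of the SCB. These results are unconditional for $\lambda\le\max(1-t,1/2+t)$. For longer intervals the negative results remain unconditional, while the positive result assumes either $\beta>1/4$ or the Lindelöf hypothesis.

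**Keywords** Aliasing · Deterministic design · Divisor bound · Hölder continuity · Random sample size · Variance ratio

## 1 Introduction

Simultaneous confidence bands (SCBs) go back to Bickel and Rosenblatt (1973), and allow a hypothesis on a whole curve to be checked from one plot. For a variance function they were constructed by Song and Yang (2009) and Cai and Yang (2015) under random design, and by Cai et al. (2019) under deterministic design. See also Wang et al. (2008) for minimax estimation, and Pardo-Fernández et al. (2015) for tests of equality of variance functions.

Zhong and Yang (2021) considered two independent samples
$$Y_{s,i}=m_s(i/n_s)+\sigma_s(i/n_s)\varepsilon_{s,i},\qquad 1\le i\le n_s,\quad s=1,2,\tag{1}$$
and built an SCB for $r=\sigma_1^2/\sigma_2^2$ in order to test the hypothesis $H_0$ that $r$ is constant. They assumed that each $\sigma_s^2$ has a Hölder continuous derivative. Yet $H_0$ says nothing about the common shape of the variance functions. That shape cancels from the ratio, and it does not enter the width of the logarithmic band. It is therefore natural to ask how rough the shape may be.

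The obstacle is that the samples lie on different grids. The function $1+N^{-\beta}\cos(2\pi Nx)$ is constant on the grid $i/N$, but agrees with $1+N^{-\beta}\cos(2\pi x)$ on the grid $i/(N+1)$. Identical variance functions can thus appear non-proportional. This example is tailored to one pair of sizes, whereas a variance function does not change with the number of measurements. The question of this paper is: *for how long a run of consecutive sample sizes can one variance function mislead the SCB?* Equivalently, by how much must the sample sizes be randomized to make the SCB safe, and could another procedure manage with less?

The closest statistical work is Gao and Han (2020), who estimated a smooth difference of two rough regression functions. On two fixed shifted grids they found an unavoidable error of order up to $n^{-\beta}$, which corresponds to the first of the three regimes below. Randomizing the number of nodes is an idea of Bakhvalov (1961) in numerical integration. Kritzer et al. (2019) developed it by counting divisors of frequencies. Their results concern a single integral, with a prime number of nodes in $(N/2,N]$, and require a random shift when the smoothness is at most $1/2$. Model (1) has no shift, and an SCB involves a supremum over many windows, each of which can mislead a different group of sample sizes. This interaction produces the other two regimes, which appear to be new.

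Section 2 contains the theorems, and Sect. 3 the three propositions behind them. Section 4 discusses the choice of sample sizes and Sect. 5 concludes. All proofs are in the Appendix.

## 2 Main result

The SCB is that of Zhong and Yang (2021). Let $\hat m_s$ be the least squares spline of order $p$ with equally spaced knots, and $\hat e_{s,i}=Y_{s,i}-\hat m_s(i/n_s)$. With $K_h(u)=h^{-1}K(u/h)$, put
$$\hat\sigma_s^2(x)=\frac{\sum_iK_h(i/n_s-x)\hat e_{s,i}^2}{\sum_iK_h(i/n_s-x)},\qquad \hat r=\frac{\hat\sigma_1^2}{\hat\sigma_2^2},\qquad \hat\nu_s=\frac1{n_s}\sum_i\frac{\hat e_{s,i}^4}{\hat\sigma_s^4(i/n_s)}-1 .$$
Write $n=\min(n_1,n_2)$, $\nu_s=\mathbb E\varepsilon_{s,1}^4-1$ and $v_n^2=h^{-1}(\nu_1/n_1+\nu_2/n_2)\int K^2$. Define $\hat v_n$ likewise from $\hat\nu_1,\hat\nu_2$. The SCB is
$$\hat r(x)\exp\{\pm\hat v_n(b_h+z_\alpha/a_h)\},\qquad x\in\mathcal I_n=[h,1-h],\tag{2}$$
where
$$a_h=(2\log h^{-1})^{1/2},\qquad b_h=a_h+\frac1{2a_h}\log\frac{\int K'^2}{4\pi^2\int K^2},\qquad z_\alpha=-\log\{-\tfrac12\log(1-\alpha)\}.$$
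Denote by $\mathrm{CP}(n_1,n_2)$ the probability that (2) contains, on all of $\mathcal I_n$, the smoothed ratio
$$r_h=(K_h*\sigma_1^2)/(K_h*\sigma_2^2).$$
Under $H_0$ one has $r_h=r$ exactly.

Let $\|f\|_\beta=\sup|f|+\sup_{x\ne y}|f(x)-f(y)|/|x-y|^\beta$ on $[0,1]$. The assumptions are as follows.

- **(A1)** $m_s\in C^p[0,1]$ for an integer $p\ge2$, and the number of knots is of exact order $n_s^{1/(2p+1)}$.
- **(A2)** Within each sample the errors are i.i.d. with mean 0, variance 1, $\nu_s>0$ and $\mathbb E\varepsilon_{s,1}^{12}<\infty$.
- **(A3)** $\sigma_s^2\ge c_\sigma$ and $\|\sigma_s^2\|_\beta\le C_\sigma$, where $1/6<\beta\le1$ and $0<c_\sigma<1<C_\sigma$.
- **(A4)** $K$ is a symmetric probability density supported on $[-1,1]$, with a Lipschitz derivative on $\mathbb R$.
- **(A5)** $n_1/n_2$ stays in a compact subset of $(0,\infty)$. The bandwidth does not depend on the responses, and $\log h/\log n\to-t$ with $0<t<1/2$.

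For $0<\lambda\le1$ consider the interval of sample sizes
$$\mathcal A_N=\{N,N+1,\dots,N+L-1\},\qquad L=\lceil N^\lambda/2\rceil .$$
Put
$$\beta_1=\frac{1-t-(\lambda-2t)_+}{2},\qquad \beta_2=\frac{1-t}{2\{1+(\lambda-t)_+\}} .$$
The critical exponent is
$$\beta^*(t,\lambda)=\max(\beta_1,\beta_2)=\begin{cases}(1-t)/2,&\lambda\le2t,\\[2pt] (1+t-\lambda)/2,&2t\le\lambda\le t+\sqrt t,\\[2pt] (1-t)/\{2(1+\lambda-t)\},&\lambda\ge t+\sqrt t.\end{cases}\tag{3}$$
It always exceeds $0.19$, so the restriction $\beta>1/6$ in (A3) is harmless.

**Theorem 1** *Assume (A1)–(A5) and $\beta>\beta^*(t,\lambda)$. Suppose also that $\beta>1/4$ or that the Lindelöf hypothesis holds. Then there are $c,C>0$ and a set $\mathcal E\subset\mathbb N$, depending on the variance functions, such that*
$$|\mathcal E\cap\mathcal A_N|\le CN^{-c}|\mathcal A_N|\quad\text{for every }N,$$
*and $\mathrm{CP}(n_1,n_2)\to1-\alpha$ as $n\to\infty$ with $n_1,n_2\notin\mathcal E$. The constants and the convergence are uniform over variance functions satisfying (A3). If $\beta>(1-t)/2$, one may take $\mathcal E$ empty.*

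**Theorem 2** *Assume (A1), (A2), (A4), (A5) and $1/6<\beta<\beta^*(t,\lambda)$. There is a function $\sigma^2$ satisfying (A3) such that, when $\sigma_1^2=\sigma_2^2=\sigma^2$,*
$$|\mathcal A_N|^{-2}\sum_{n_1,n_2\in\mathcal A_N}\mathrm{CP}(n_1,n_2)\to0\qquad\text{as }N=2^k\to\infty .$$

One has $\beta^*\ge1/4$ exactly when $\lambda\le\max(1-t,1/2+t)$. In that range the additional supposition of Theorem 1 is automatic, so (3) is the exact threshold without any unproved hypothesis. The boundary case $\beta=\beta^*$ is not treated.

The same threshold governs all procedures. Let $H_1(c)$ be the alternative
$$\sup_{x,x'\in\mathcal I_n}|\ln r_h(x)-\ln r_h(x')|\ge N^{c}(Nh)^{-1/2}.$$
Both $H_0$ and $H_1(c)$ are restricted to variance functions satisfying (A3).

**Theorem 3** *Assume (A1)–(A4) and $h=N^{-t}$ with $0<t<1/2$. Let $n_1,n_2$ be uniform on $\mathcal A_N$, independent of each other and of the errors, and let $N\to\infty$.*

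*(a) Suppose that $\beta>\beta^*(t,\lambda)$, and that $\beta>1/4$ or the Lindelöf hypothesis holds. Then the coverage of (2) tends to $1-\alpha$ uniformly over (A3). The test that rejects when (2) contains no constant has asymptotic level at most $\alpha$ uniformly over $H_0$. Its power tends to one uniformly over $H_1(c)$, for every $c>0$.*

*(b) Suppose that $\beta<\beta^*(t,\lambda)$, the errors are Gaussian and the means are known. Then there is $c>0$ such that all tests $\mathcal T_N$ based on the sample sizes and responses satisfy*
$$\liminf_{N\to\infty}\Big\{\sup_{H_0}\mathbb E\mathcal T_N+\sup_{H_1(c)}\mathbb E(1-\mathcal T_N)\Big\}\ge1 .$$

The alternatives used for (b) have $\ln r$ equal to a single smooth bump.

If $r$ is nonconstant with a $\beta$-Hölder derivative, the symmetry of $K$ gives $r_h-r=O(h^{1+\beta})$. Theorem 1 then also gives coverage of $r$ itself, provided $t>1/(3+2\beta)$.

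## 3 Error decomposition

For any sample size $n$, write
$$R_nf(x)=n^{-1}\sum_{i=1}^nK_h(i/n-x)f(i/n).$$
The effect of the two grids is carried by the nonrandom function
$$A(x)=\ln\frac{R_{n_1}\sigma_1^2(x)}{K_h*\sigma_1^2(x)}-\ln\frac{R_{n_2}\sigma_2^2(x)}{K_h*\sigma_2^2(x)} .$$

**Proposition 1** *Under (A1)–(A5) there are $c>0$ and, on a suitable probability space, centered stationary Gaussian processes $G_n$ with covariance $K*K/\int K^2$, such that uniformly over (A3)*
$$\sup_{x\in\mathcal I_n}\big|\ln\hat r(x)-\ln r_h(x)-A(x)-v_nG_n(x/h)\big|=O_p(v_nn^{-c}),\qquad \hat v_n/v_n=1+O_p(n^{-c}).$$

It remains to compare $A$ with $v_n=n^{-(1-t)/2+o(1)}$. Fix $0<\epsilon<\min(t,1/2-t)$, put $H=N^t$, and define
$$D_n(f)=\sup\big\{|R_nf(x)-K_h*f(x)|:\ n^{-t-\epsilon}\le h\le n^{-t+\epsilon},\ h\le x\le1-h\big\}.$$
The notation $X\lessapprox Y$ means $X\le CN^{C_0\epsilon}Y$ for large $N$. Here $C_0$ is absolute, and $C$ depends only on $\epsilon,t,\lambda,\beta,K$.

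**Proposition 2** *Assume (A4), $\lambda>t$, $0<\beta\le1/2$ and $\|f\|_\beta\le1$. Then*
$$L^{-1}\sum_{n\in\mathcal A_N}D_n(f)\lessapprox N^{-\beta}HL^{-1/2}+(NL/H)^{-\beta}+(N/H)^{-2\beta}.$$
*Under the Lindelöf hypothesis the last term may be replaced by $(N/H)^{-2}$.*

For the negative results, take a small $c>0$ and set
$$\gamma=N^{-(1-t)/2+c},\qquad J=\lfloor N^{t-c}\rfloor .$$
Let $I_j=((j-1)/J,j/J]$, $1\le j\le J$, with midpoint $y_j$. Fix a smooth $\psi$ with values in $[0,1]$, supported in $(0,1)$ and equal to 1 on $[1/4,3/4]$. Put $\psi_j(y)=\psi(Jy-j+1)$.

**Proposition 3** *Assume (A4), (A5) and $0<\beta<\beta^*(t,\lambda)$, and let $n_1,n_2$ be independent and uniform on $\mathcal A_N$. If $c$ is small enough, there are random functions $f,f^+$ and a random index $j^*$, with $(f,j^*)$ independent of $(n_1,n_2)$, such that as $N\to\infty$:*

1. *$\|f\|_\beta\to0$ in probability.*
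2. *The total variation distance between the laws of $(n_1,n_2,f)$ and $(n_1,n_2,f^+)$ tends to zero.*
3. *With probability tending to one, $0\le f^+-f\le\gamma$, and $f^+-f$ equals $\gamma\psi_{j^*}$ at the points $i/n_1$ and zero at the points $i/n_2$, with at most $N^{1-t-4c}$ exceptions in all.*
4. *With probability tending to one, $\sup_{\mathcal I_n}|R_{n_1}f-R_{n_2}f|\ge\gamma/3$.*

Thus a bump in the ratio can be imitated by a change in the common variance function that is invisible under its prior.

## 4 Implementation

The computation of (2) is unchanged, and the quartic kernel $15(1-u^2)_+^2/16$ satisfies (A4). The only new step comes before data collection: each $n_s$ is drawn from $\mathcal A_N$, and sample $s$ is recorded with spacing $1/n_s$.

For $1/4<\beta<(1-t)/2$, inverting (3) shows that the critical interval length is $N^{\lambda^*}$, where
$$\lambda^*=\max\Big\{1+t-2\beta,\ \frac{(1-t)(1-2\beta)}{2\beta}\Big\}<1 .$$
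Every $\lambda>\lambda^*$ suffices for (2). No $\lambda<\lambda^*$ suffices for any procedure, in the sense of Theorem 3.

The default bandwidth of Zhong and Yang (2021) has $t=1/5$, for which (3) reads as follows.

| Range of $\lambda$ | $\beta^*(1/5,\lambda)$ | Status |
|---|---|---|
| $0<\lambda\le2/5$ | $2/5$ | exact |
| $2/5\le\lambda\le(1+\sqrt5)/5$ | $3/5-\lambda/2$ | exact |
| $(1+\sqrt5)/5\le\lambda\le4/5$ | $2/(4+5\lambda)$ | exact |
| $4/5<\lambda\le1$ | $2/(4+5\lambda)$ | lower bound, exact under Lindelöf |

In particular, fewer than $N^{4/5}$ extra observations per sample lower the required smoothness from $2/5$ to $1/4$. These statements are asymptotic, and finite-sample performance has not been examined.

## 5 Conclusions

The two-sample SCB does not need differentiable variance functions. Its smoothness requirement is set by the bandwidth and by the range from which the sample sizes are drawn. For $\lambda\le\max(1-t,1/2+t)$ the requirement is exactly (3), and no test with the same resolution can relax it. For longer intervals, the threshold is shown unconditionally only to lie in $[\beta^*,1/4]$. Closing this gap by the present method leads to twisted second moments of the zeta function, on which see Bettin and Chandee (2018) and Pascadi (2026).

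## Appendix

Throughout, $C$ is a generic constant and $\mathbf e(y)=\exp(2\pi\mathrm iy)$. The Fourier transform of $g$ is $\int g(y)\mathbf e(-\xi y)\,dy$. The distance from $y$ to $\mathbb Z$ is $\langle y\rangle$. The number of divisors of $k$ is $\tau(k)$, and $\tau(k)=O(k^\epsilon)$ for every $\epsilon>0$. The Lindelöf hypothesis states that $\zeta(1/2+\mathrm iu)=O\{(1+|u|)^\epsilon\}$ for every $\epsilon>0$. Note that $\mathcal A_N\subset[N,3N/2]$.

The first lemma collects published results.

**Lemma 1**

*(a) (Zhong and Yang 2021, Proposition 3; Leadbetter et al. 1983.) If $G$ is centered, stationary and Gaussian with covariance $K*K/\int K^2$, then as $h\to0$,*
$$\mathbb P\Big[a_h\Big\{\sup_{[1,h^{-1}-1]}|G|-b_h\Big\}\le z\Big]\to\exp(-2e^{-z}).$$

*(b) (Komlós et al. 1976.) Centered i.i.d. variables $\eta_i$ with variance $\nu$ and finite sixth moment can be coupled with a Brownian motion $W$ so that $\sum_{i\le l}\eta_i-\nu^{1/2}W(l)=o(l^{1/6})$ almost surely.*

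*(c) (Montgomery and Vaughan 1974.) For a set $S$ of integers in $[1,2N]$, $\int_{-T}^T|\sum_{n\in S}n^{\mathrm iu}|^2du\le C(T+N)|S|$.*

For $S\subset\mathcal A_N$ and an integer $1\le Q\le N$, let $V(S,Q)$ be the number of integer solutions of
$$|qn-q'n'|\le H,\qquad n,n'\in S,\quad Q\le q,q'<2Q .$$

**Lemma 2** $V(S,Q)\lessapprox|S|(Q+H+QHL/N)$.

**Proof** Put $k=qn-q'n'$, $l=q-q'$ and $w=n'-n$. Then
$$l\,n-k=q'w .$$
If $l=0$, then $|w|\le H/Q$, which leaves at most $|S|Q(2H/Q+1)$ solutions.

If $l\ne0$ and $H\le N/2$, then $|l|N/2\le|l\,n-k|\le2QL$. So there are at most $|S|\cdot8QL/N\cdot3H$ triples $(n,l,k)$. For each triple, $w$ divides a nonzero integer of modulus at most $2N^2$, and $w$ determines $n',q',q$. The divisor bound finishes the proof. ∎

**Lemma 3** *Under the Lindelöf hypothesis, $V(S,Q)\lessapprox|S|(Q+H)$ whenever $|S|\le N/H$.*

**Proof** The argument is the standard passage to Dirichlet polynomials. With $T=QN/H$, each solution has $|\log(qn/q'n')|\le1/T$. The Fejér integral $T^{-1}\int_{-T}^T(1-|u|/T)e^{\mathrm iuv}du$ is nonnegative, and is at least $1/2$ for $|v|\le1/T$. Hence
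$$V(S,Q)\le\frac2T\int_{-T}^T\Big|\sum_{n\in S}n^{\mathrm iu}\Big|^2\Big|\sum_{Q\le q<2Q}q^{\mathrm iu}\Big|^2du .$$
Apply Perron's formula at the endpoints $Q-1/2$ and $2Q-1/2$, truncated at height $N^4$, and move the contour to real part $1/2$. The pole and the Lindelöf bound give
$$\Big|\sum_{Q\le q<2Q}q^{\mathrm iu}\Big|\lessapprox\frac Q{1+|u|}+Q^{1/2},\qquad|u|\le N^2 .$$
By Lemma 1(c),
$$V(S,Q)\lessapprox T^{-1}\{|S|^2Q^2+Q(T+N)|S|\}=|S|^2QH/N+|S|(Q+H),$$
and the first term on the right is at most $|S|Q$. ∎

**Lemma 4** *For $n\in\mathcal A_N$ and $0<d<1/6$,*
$$\sum_{n'\in\mathcal A_N\setminus\{n\}}\#\{1\le i\le n:\langle n'i/n\rangle<3d\}\le L\{6dn+2\tau(n)\}.$$

**Proof** Let $g=\gcd(n,n')=\gcd(n,|n'-n|)$. Modulo 1, the numbers $n'i/n$ run $g$ times through the multiples of $g/n$. So the count for $n'$ is at most $6dn+g$. Finally, $\sum_{w=1}^L\gcd(n,w)\le\sum_{g\mid n}g\lfloor L/g\rfloor\le L\tau(n)$. ∎

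**Proof of Proposition 1** Consider one sample and drop the index $s$. Call a term *negligible* if its supremum is $O_p\{(nh)^{-1/2}n^{-c}\}$ for some $c>0$. For large $n$, one has $h\ge n^{-1/2}$.

Let $w_i(x)$ be the normalized kernel weights. On $[0,1]$,
$$R_n1(x)=\int_0^1K_h(y-x)\,dy+O\{(nh)^{-1}\}\ge1/3 .$$
If $w_i(x)$ vanishes for $i\notin[i_0,i_1]$, summation by parts therefore gives
$$\Big|\sum_iw_i(x)z_i\Big|\le\frac C{nh}\max_{i_0\le l\le i_1}\Big|\sum_{i=i_0}^lz_i\Big|.\tag{4}$$

*The mean.* Put $e_i=\sigma(i/n)\varepsilon_i$ and $\delta_i=\hat m(i/n)-m(i/n)$. The vector $\delta$ lies in the nonrandom space spanned by $m$ and the splines, of dimension $O(n^{1/5})$. Let $(u_j)$ be an orthonormal basis of this space. Splines of order $p$ with $k$ knots approximate $m$ within $O(k^{-p})$ (de Boor 2001), so $\mathbb E\|\delta\|_2^2=O(n^{1/5})$. By (4), the Cauchy–Schwarz inequality and Doob's inequality,
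$$\sup_{[0,1]}\Big|\hat\sigma^2-\sum_iw_ie_i^2\Big|\le\frac C{nh}\Big[\|\delta\|_2^2+\|\delta\|_2\Big\{\sum_j\max_l\Big(\sum_{i\le l}u_{j,i}e_i\Big)^2\Big\}^{1/2}\Big]=O_p\Big(\frac{n^{1/5}}{nh}\Big).$$
This is negligible.

*The rough factor.* Put $\eta_i=\varepsilon_i^2-1$, $B=\sum_iw_i\eta_i$ and $\bar\sigma^2=\sum_iw_i\sigma^2(i/n)$. Then
$$\sum_iw_ie_i^2=\bar\sigma^2(1+B)+\sum_iw_i\{\sigma^2(i/n)-\bar\sigma^2\}\eta_i.\tag{5}$$
Cover $[0,1]$ by $O(h^{-1})$ intervals of length $h$. For $x$ in one of them, the weights are supported on a block of $O(nh)$ indices. There, both $\sigma^2(i/n)$ and $\bar\sigma^2(x)$ are within $Ch^\beta$ of one constant. On a block, the Doob and Rosenthal inequalities give
$$\mathbb E\max_l\Big|\sum_{i=i_0}^lc_i\eta_i\Big|^6\le C(nh)^3\max_i|c_i|^6 .$$
Sum over the blocks and use (4). This gives $\sup|B|=O_p\{(nh)^{-1/2}h^{-1/6}\}$, and shows that the last term of (5) is $O_p\{(nh)^{-1/2}h^{\beta-1/6}\}$ uniformly. That term and $B^2$ are negligible. Therefore
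$$\ln\hat\sigma^2-\ln\bar\sigma^2-B\quad\text{is negligible on }[0,1].\tag{6}$$

*Gaussian approximation.* On $\mathcal I_n$ one has $R_n1=1+O\{(nh)^{-1}\}$. So in (6) one may replace $\bar\sigma^2$ by $R_n\sigma^2$, and $B$ by $n^{-1}\sum_iK_h(i/n-x)\eta_i$. The largest oscillation of $W$ over unit intervals of $[0,n]$ is $O_p(\log^{1/2}n)$. By Lemma 1(b) and integration by parts, the last sum therefore equals
$$\nu^{1/2}n^{-1}\int K_h(u/n-x)\,dW(u)+O_p\{n^{1/6}/(nh)\}$$
uniformly, and the error is negligible. The difference of these integrals for the two independent samples is $v_nG_n(x/h)$. This proves the first assertion.

*The fourth moment.* By (6), $\sup_{[0,1]}|\hat\sigma^2/\sigma^2-1|=O_p(n^{-c})$. Also $n^{-1}\sum\delta_i^4\le n^{-1}\|\delta\|_2^4=O_p(n^{-3/5})$, and $n^{-1}\sum\varepsilon_i^4=\nu+1+O_p(n^{-1/2})$. Minkowski's inequality yields $\hat\nu=\nu+O_p(n^{-c})$ for some $c>0$.

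All bounds depend on $\sigma^2$ only through the constants in (A3). ∎

**Proof of Proposition 2** Extend $f$ to $\mathbb R$ by its endpoint values. For each $n\in\mathcal A_N$ choose $(h_n,x_n)$ attaining $D_n(f)$, and put $\kappa_n=K_{h_n}(\cdot-x_n)$. Define
$$\Delta_n(g)=s_n\Big\{n^{-1}\sum_{i\in\mathbb Z}(\kappa_ng)(i/n)-\int\kappa_ng\Big\},$$
with the sign $s_n$ chosen so that $\Delta_n(f)=D_n(f)$. Trivially,
$$|\Delta_n(g)|\le C\|g\|_\infty.\tag{7}$$

*Frequency decomposition.* Let $\phi$ have a smooth even Fourier transform, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Write $\phi_M=M\phi(M\cdot)$. Put
$$f_0=f*\phi_{N/4},\qquad f_Q=f*(\phi_{QN/2}-\phi_{QN/4}),$$
where $Q=1,2,4,\dots$ runs up to $L/H$. Hölder continuity gives
$$\|f_Q\|_\infty\le C(QN)^{-\beta},\qquad\Big\|f-f_0-\sum_Qf_Q\Big\|_\infty\le C(NL/H)^{-\beta}.$$
By (7), the remainder contributes at most $C(NL/H)^{-\beta}$.

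For $g=f_0$ or $g=f_Q$, Poisson summation gives
$$\Delta_n(g)=s_n\sum_{q\ne0}\int\kappa_n(y)g(y)\mathbf e(-qny)\,dy .$$
The spectra of $f_0$ and $f_Q$ lie in $[-N/2,N/2]$ and $[-QN,QN]$. Take any $q\ne0$ in the first case, and $|q|\ge2Q$ in the second. Convolution with $\phi_{|q|N/8}$ then annihilates $g(y)\mathbf e(-qny)$. So $\kappa_n$ may be replaced by $\kappa_n-\kappa_n*\phi_{|q|N/8}$, whose $L^1$ norm is at most
$$C(qN)^{-2}\|\kappa_n''\|_1\le C(qNh_n)^{-2}.$$
All these terms together are $\lessapprox(N/H)^{-2}$.

*Grouping by location.* Partition $\mathcal A_N$ into $O(H)$ sets $S$, each with $|S|\le L/H$ and with its points $x_n$ in one interval of length $1/H$. The supports of the $\kappa_n$, $n\in S$, then lie in an interval of length $\lessapprox1/H$.

Split the remaining $q$ into $O(\log N)$ ranges $\pm[Q',2Q')$ with $Q'\le Q$. By (A4), the modulus of the Fourier transform of $\kappa_n$ is $\lessapprox\omega(\xi)=(1+|\xi|/H)^{-2}$. By the Cauchy–Schwarz inequality and Plancherel's theorem, one set $S$ and one range contribute to $\sum_n\Delta_n(f_Q)$ an amount
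$$\lessapprox(QN)^{-\beta}H^{-1/2}\Big\|\sum_{n\in S}\sum_{Q'\le q<2Q'}\omega(\cdot-qn)\Big\|_2 .$$
Now $\omega\le4H^{-1}\omega*1_{[0,H]}$ and $\|\omega\|_1=2H$. By Young's inequality, the last norm is at most
$$8\Big\|\sum_{n,q}1_{[qn,qn+H]}\Big\|_2\le8\{HV(S,Q')\}^{1/2}.$$

*Summation.* Sum over the sets and ranges, and use Lemma 2 together with (7):
$$\Big|L^{-1}\sum_n\Delta_n(f_Q)\Big|\lessapprox(QN)^{-\beta}\Big\{\frac H{L^{1/2}}+\Big(\frac{QH}L\Big)^{1/2}+\min\Big(1,\frac{QH^2}N\Big)^{1/2}\Big\}+(N/H)^{-2}.$$
Here $QH/L\le1$, and $\min(1,z)^{1/2}\le z^\beta$ because $\beta\le1/2$. The three products are therefore bounded by the three terms of the proposition. There are $O(\log N)$ values of $Q$, so the first assertion follows. With Lemma 3 in place of Lemma 2, the third term in braces is absent. ∎

**Proof of Proposition 3** Take $c<t/9$ and put $\rho=N^c/J$, so that $\rho\to0$. For a width $d$ chosen below, define
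$$\Lambda_n(y)=\min\{1,(2-\langle ny\rangle/d)_+\}.$$
For each $j$, the set $\mathcal A_N$ is partitioned into classes $\mathcal C$, each with a representative $n_{\mathcal C}$. There are two cases.

*Case I: $\beta<\beta_1$.* Put $d=N^{-8c}$. Two sizes belong to one class if they share both $\lfloor n/(Jd)\rfloor$ and $\lfloor2(ny_j\bmod1)/d\rfloor$. Sizes $n,n'$ in one class satisfy $\langle(n-n')y\rangle\le d$ on $I_j$. There are at most $CN^{(\lambda-t)_++17c}$ classes.

*Case II: $\beta_1\le\beta<\beta_2$.* Then $\lambda>t$. Put $d=N^{t-\lambda-8c}$, and let the classes be singletons.

In both cases $N^{t-8c}\le dN\le N^{1-8c}$, so the bound of Lemma 4 is at most $CdNL$. Moreover, for $n\in\mathcal C$ and $y\in I_j$,
$$\Lambda_{n_{\mathcal C}}(y)=1\ \text{ if }ny\in\mathbb Z,\qquad\Lambda_{n_{\mathcal C}}(y)=0\ \text{ if }\langle ny\rangle\ge3d.\tag{8}$$

Let the $\theta_{j,\mathcal C}$ be i.i.d., equal to $1,-1,0$ with probabilities $\rho,\rho,1-2\rho$. Let $j^*$ be uniform on $\{1,\dots,J\}$. Take $\theta$, $j^*$ and $(n_1,n_2)$ independent, and define
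$$f=\gamma\sum_j\psi_jF_j,\qquad F_j=\begin{cases}\sum_{\mathcal C}\theta_{j,\mathcal C}\Lambda_{n_{\mathcal C}}&\text{in Case I},\\[2pt] \max_{\mathcal C}|\theta_{j,\mathcal C}|\Lambda_{n_{\mathcal C}}&\text{in Case II}.\end{cases}$$
Write $\theta_j(n_1)$ for the variable attached to $j$ and the class of $n_1$. Obtain $\theta^+$ from $\theta$ by resetting $\theta_{j^*}(n_1)$ to 1, and define $f^+$ from $\theta^+$ in the same way.

*Part 1.* A function bounded by $B$ with Lipschitz constant $BM$, where $M\ge1$, has $\|\cdot\|_\beta\le3BM^\beta$. In Case II this gives $\|f\|_\beta\le C\gamma(N/d)^\beta$. The exponent of $N$ is $\beta(1+\lambda-t)-(1-t)/2+O(c)$, which is negative for small $c$.

In Case I, the functions $F_j$ on $I_j$ are linear on $O(N^2)$ nonrandom pieces in all. Consider their values at the endpoints of the pieces, and their slopes multiplied by $d/(2N)$. Each is a linear combination of the $\theta_{j,\mathcal C}$ with coefficients in $[-1,1]$. Its variance is at most $C\Sigma^2$, where $\Sigma^2=N^{(\lambda-2t)_++19c}$. By Bernstein's inequality, with probability tending to one they are all at most $\Sigma\log N$ in modulus. On that event
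$$\|f\|_\beta\le C\gamma\Sigma(N/d)^\beta\log N=N^{\beta-\beta_1+O(c)},$$
which tends to zero for small $c$.

*Part 2.* Given $(n_1,n_2)$, the law of $\theta^+$ has density $(J\rho)^{-1}\sum_j1\{\theta_j(n_1)=1\}$ with respect to that of $\theta$. This density has mean one and variance at most $(J\rho)^{-1}=N^{-c}$.

*Part 3.* With probability tending to one, $n_1\ne n_2$ and $\theta_{j^*}(n_1)=0$. Work on this event. Then $0\le f^+-f\le\gamma\psi_{j^*}$.

By (8), a point $i/n_2$ can be exceptional only if it lies in $I_{j^*}$ and $\langle n_1i/n_2\rangle<3d$. Average over $j^*$ and $n_1$ and use Lemma 4. The expected number of such points is at most $CdN/J\le CN^{1-t-7c}$.

In Case I, no point $i/n_1$ is exceptional, again by (8). In Case II, $f^+=\gamma\psi_{j^*}$ at every $i/n_1\in I_{j^*}$. At such a point $f=0$, unless $\langle ni/n_1\rangle<3d$ for some $n\ne n_1$ with $\theta_{j^*,\{n\}}\ne0$. By Lemma 4, the expected number of these exceptions is at most $C\rho dNL/J\le CN^{1-t-5c}$. Markov's inequality proves Part 3.

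*Part 4.* Put $\ell_j(g)=R_{n_1}g(y_j)-R_{n_2}g(y_j)$. For large $N$ one has $h\le1/(4J)$. Hence $y_j\in\mathcal I_n$, and the $\ell_j(f)$ are independent given $(n_1,n_2)$. On the event of Part 3,
$$\ell_{j^*}(f^+)-\ell_{j^*}(f)=\gamma\{1+O(N^{1-t-4c}/(Nh))\}=\gamma\{1+o(1)\}.\tag{9}$$
Let $p_j$ be the probability that $|\ell_j(f)|\ge\gamma/3$, given $(n_1,n_2)$. Let $p_j^+$ be the same probability given also $\theta_j(n_1)=1$. By (9), $J^{-1}\sum_j(p_j+p_j^+)\ge1/2$ for all but $o(L^2)$ pairs $(n_1,n_2)$.

Since $p_j\ge\rho p_j^+$, these pairs satisfy $\sum_jp_j\ge\rho J/4=N^c/4$. For them, the conditional probability that all $|\ell_j(f)|<\gamma/3$ is at most $\exp(-N^c/4)$. ∎

**Proof of Theorem 1** By Proposition 1 and Lemma 1(a), it suffices to have $\sup_{\mathcal I_n}|A|=O(n^{-(1-t)/2-c})$ for some $c>0$. The elementary bound $\sup|A|\le C\{n^{-\beta}+(nh)^{-1}\}$ gives this for all sample sizes when $\beta>(1-t)/2$.

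Otherwise $\beta^*<\beta\le(1-t)/2$, which forces $\lambda>2t$. The three terms in Proposition 2 are smaller than $N^{-(1-t)/2}$ by a power of $N$ when $\beta>\beta_1$, $\beta>\beta_2$ and $\beta>1/4$, respectively. The term $(N/H)^{-2}$ always is. So for small $\epsilon$ and $c$,
$$L^{-1}\sum_{n\in\mathcal A_N}\{D_n(\sigma_1^2)+D_n(\sigma_2^2)\}\le CN^{-(1-t)/2-2c}.$$
Define
$$\mathcal E=\{n:D_n(\sigma_1^2)+D_n(\sigma_2^2)>n^{-(1-t)/2-c}\}.$$
Markov's inequality gives the bound on $|\mathcal E\cap\mathcal A_N|$. For large $n$, (A3) and (A5) give $\sup|A|\le C\{D_{n_1}(\sigma_1^2)+D_{n_2}(\sigma_2^2)\}$. This has the required order when $n_1,n_2\notin\mathcal E$. ∎

**Proof of Theorem 2** By Parts 1 and 4 of Proposition 3 and Fubini's theorem, there are nonrandom functions $g_N$ with $\|g_N\|_\beta\le1$ and the following property. For all but $o(L^2)$ pairs in $\mathcal A_N^2$, some $x\in\mathcal I_n$ satisfies
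$$|R_{n_1}g_N(x)-R_{n_2}g_N(x)|\ge\gamma/3 .\tag{10}$$
Let the $U_k$ be independent and uniform on $[-1,1]$, and put
$$\sigma^2=1+c_0\sum_{k\ge1}k^{-2}U_kg_{2^k}.$$
This satisfies (A3) when $c_0>0$ is small.

Fix $N=2^k$, and a pair and a point satisfying (10). Given the $U_l$ with $l\ne k$, the difference $R_{n_1}\sigma^2(x)-R_{n_2}\sigma^2(x)$ is uniform on an interval of length at least $2c_0k^{-2}\gamma/3$. Its modulus is therefore below $\gamma N^{-c/2}$ with probability at most $Ck^22^{-ck/2}$. These bounds are summable in $k$. Hence, almost surely, the proportion of pairs for which this happens tends to zero.

Fix such a realization. Since $A=\ln R_{n_1}\sigma^2-\ln R_{n_2}\sigma^2$, all but $o(L^2)$ pairs satisfy
$$\sup_{\mathcal I_n}|A|\ge N^{-(1-t)/2+c/2}/(2C_\sigma).$$
By Proposition 1 and Lemma 1(a), the stochastic error and the logarithmic width of (2) are $O_p(v_n\log^{1/2}n)$, which is of smaller order. The coverage thus tends to zero uniformly over these pairs. ∎

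**Proof of Theorem 3** (a) By Theorem 1, both sizes avoid $\mathcal E$ with probability $1-O(N^{-c'})$ for some $c'>0$, uniformly over (A3). This gives the coverage and the level. It also shows that $\sup|\ln\hat r-\ln r_h|$ and the logarithmic width of (2) are $O_p\{(Nh)^{-1/2}\log^{1/2}N\}$. If the band contains a constant, the oscillation of $\ln r_h$ is at most twice their sum. Under $H_1(c)$ this has probability tending to zero uniformly.

(b) Take $c,f,f^+,j^*$ from Proposition 3. Consider the three mixture laws of the sample sizes and responses given by
$$P_0:\ \sigma_1^2=\sigma_2^2=e^f,\qquad P_+:\ \sigma_1^2=\sigma_2^2=e^{f^+},\qquad P_1:\ \sigma_1^2=e^{f+\gamma\psi_{j^*}},\ \sigma_2^2=e^f .$$
Under $P_0$ and $P_1$ the variance functions are independent of the sample sizes. They satisfy (A3) with probability tending to one, by Part 1 and $\|\gamma\psi_j\|_\beta\le C\gamma J^\beta\to0$.

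Under $P_0$ the ratio is one. Under $P_1$, the function $\ln r_h$ equals $\gamma=N^c(Nh)^{-1/2}$ at $y_{j^*}$ and zero at every other $y_j$. The sum of the two maximal error probabilities is therefore at least $1-\mathrm{TV}(P_0,P_1)-o(1)$.

By Part 2, $\mathrm{TV}(P_0,P_+)\to0$. To compare $P_+$ with $P_1$, condition on $(n_1,n_2,f,f^+,j^*)$ in the event of Part 3. The two Gaussian laws then have the same variances except at no more than $N^{1-t-4c}$ design points, where the log variances differ by at most $\gamma$. Their Kullback–Leibler divergence is at most
$$C\gamma^2N^{1-t-4c}=CN^{-2c}.$$
Pinsker's inequality gives $\mathrm{TV}(P_+,P_1)\to0$, which completes the proof. ∎

## References

Bakhvalov NS (1961) An estimate of the mean remainder term in quadrature formulae. Zh Vychisl Mat Mat Fiz 1:64–77

Bettin S, Chandee V (2018) Trilinear forms with Kloosterman fractions. Adv Math 328:1234–1262

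Bickel P, Rosenblatt M (1973) On some global measures of the deviations of density function estimates. Ann Stat 1:1071–1095

Cai L, Liu R, Wang S, Yang L (2019) Simultaneous confidence bands for mean and variance functions based on deterministic design. Stat Sin 29:505–525

Cai L, Yang L (2015) A smooth simultaneous confidence band for conditional variance function. TEST 24:632–655

de Boor C (2001) A practical guide to splines. Springer, New York

Gao Z, Han Y (2020) Minimax optimal nonparametric estimation of heterogeneous treatment effects. arXiv:2002.06471

Komlós J, Major P, Tusnády G (1976) An approximation of partial sums of independent RV's, and the sample DF. II. Z Wahrsch Verw Gebiete 34:33–58

Kritzer P, Kuo FY, Nuyens D, Ullrich M (2019) Lattice rules with random $n$ achieve nearly the optimal $O(n^{-\alpha-1/2})$ error independently of the dimension. J Approx Theory 240:96–113

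Leadbetter MR, Lindgren G, Rootzén H (1983) Extremes and related properties of random sequences and processes. Springer, New York

Montgomery HL, Vaughan RC (1974) Hilbert's inequality. J Lond Math Soc (2) 8:73–82

Pardo-Fernández JC, Jiménez-Gamero MD, El Ghouch A (2015) Tests for the equality of conditional variance functions in nonparametric regression. Electron J Stat 9:1826–1851

Pascadi A (2026) Sums of Kloosterman fractions and applications. arXiv:2611.34917

Song Q, Yang L (2009) Spline confidence bands for variance functions. J Nonparametr Stat 21:589–609

Wang L, Brown LD, Cai TT, Levine M (2008) Effect of mean on variance function estimation in nonparametric regression. Ann Stat 36:646–664

Zhong C, Yang L (2021) Simultaneous confidence bands for comparing variance functions of two samples based on deterministic designs. Comput Stat. https://doi.org/10.1007/s00180-020-01043-6
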